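\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\KL}{\mathrm{KL}}

\title{Adaptive Online Learning without the Minimax Theorem}
\author{Claude}
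\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster, Rakhlin and Sridharan showed that an adaptive regret bound can be achieved whenever the associated offset sequential Rademacher complexity is non-positive. We give a short, direct proof of this theorem. The learner predicts from a nearly optimal labelled tree, and the analysis glues that tree to one other under a new root. Neither the minimax theorem nor symmetrization is used, and every expectation in the proof is a finite average. The theorem therefore holds, with the same constants, without any assumption of compactness, continuity or measurability.

We also correct an index in the Lipschitz form of the theorem, and give short derivations of its two principal applications: the model selection inequality, without its $\log^{3/2}n$ factor, and the online PAC-Bayes theorem.
\end{abstract}

\section{Introduction}

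An adaptive regret bound is one that may depend on the comparator and on the data. The theory of Foster, Rakhlin and Sridharan \cite{FRS15} reduces the achievability of such a bound to a question in probability: subtract the proposed bound from a Rademacher process on a tree, and check that the expected supremum is at most zero. This reduction \cite[Lemma 1]{FRS15} is the main general result of that work, and it is our subject.

Its proof goes through the dual game. In each round a minimax theorem on spaces of measures reverses the order of play. One then introduces a tangent sequence, detaches the rate from the outcomes by means of a third sequence, inserts random signs, splits the supremum, and converts the nested operators into trees. For Lipschitz losses the argument is run a second time, with a first-order optimality condition and an exchange of derivative and expectation.

We show that all of these steps can be dropped. The offset complexity is a supremum over trees whose leaves are labelled by hypotheses. Such a tree is already a randomized predictor: follow a random path and use the hypothesis at its end. Let the learner use the best tree. If we hang it on the positive side of a new root, and any rival tree on the negative side, then the Rademacher term at the root is exactly the learner's loss minus the rival's. This is the quantity that a potential argument has to control.

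\subsection{Framework}

Fix nonempty sets $\X$, $\D$, $\Y$ of instances, decisions and outcomes, a loss $\ell:\D\times\Y\to\R$, and a nonempty family $\F$ of maps $\X\to\D$, in which repetitions are allowed. In round $t=1,\ldots,n$ the learner sees $x_t\in\X$ and chooses a distribution $q_t\in\Delta(\D)$. Nature then reveals $y_t\in\Y$, and the learner pays $\ell(\hat y_t,y_t)$ with $\hat y_t\sim q_t$. We let $\Delta(\D)$ consist of the finitely supported distributions. A larger set only helps the learner, so our upper bounds hold for it as well.

An \emph{adaptive rate} is any function $\B_n:\F\times\X^n\times\Y^n\to\R$. It is \emph{achievable} if some strategy guarantees
\[
\sum_{t=1}^n\E_{\hat y_t\sim q_t}\ell(\hat y_t,y_t)-\sum_{t=1}^n\ell(f(x_t),y_t)\le\B_n(f;x_{1:n},y_{1:n})
\qquad\text{for all } f,\ x_{1:n},\ y_{1:n}.
\]

\subsection{Related Work}

The route through minimax duality and sequential symmetrization was developed in \cite{AABR09,RST15} and adapted to general rates in \cite{FRS15}. Every proof we know for a general loss follows it, even when $\B_n=0$. For binary classification, its topological hypotheses were removed in \cite{HLM21} by proving a new minimax theorem.

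The closest work is that of Rakhlin, Shamir and Sridharan \cite{RSS12}. Our potential is their conditional sequential Rademacher complexity, with the offset of \cite{FRS15}. The idea of drawing a random path in a worst-case tree is also theirs \cite[Section 7.4]{RSS12}. However, their learner still solves a min--max problem in each round, and their proof of admissibility is one round of duality and symmetrization. What we add is that the label of the leaf is itself a good prediction, and that one gluing proves it.

Gluing trees is the splicing step of Burkholder's method; see \cite{FRS18}, where the general algorithm is again analyzed by the minimax theorem. Our learner follows a perturbed leader \cite{KV05}, and can be viewed as playing an approximate subgradient of a potential, as in \cite{ALST14,FRS17}. For real predictions under absolute or linear loss, backward inductions that avoid duality go back to Cover \cite{Cover67}; see \cite[Chapter 8]{PLG}. The main novelty here is thus the case of a general loss.

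The applications use known ideas. One-sided tail bounds for sequential Rademacher suprema are derived from regret inequalities in \cite{RS17}. Model selection bounds of the shape we obtain appear, under further assumptions, in \cite{FKMS17}. Second-order expert bounds based on a range of learning rates appear in \cite{KvE15,CLW21}.

\section{Achievability of Adaptive Rates}

We first recall the quantity that governs achievability. Double angle brackets indicate that the enclosed operators are applied in turn for $t=1,\ldots,n$.

\begin{definition}[\cite{FRS15}]\label{def:value}
The offset minimax value of a rate $\B_n$ is
\[
\A_n(\F,\B_n)=\Big\langle\!\!\Big\langle\sup_{x_t}\inf_{q_t}\sup_{y_t}\E_{\hat y_t\sim q_t}\Big\rangle\!\!\Big\rangle_{t=1}^n
\Big[\sum_{t=1}^n\ell(\hat y_t,y_t)-\inf_{f\in\F}\Big\{\sum_{t=1}^n\ell(f(x_t),y_t)+\B_n(f;x_{1:n},y_{1:n})\Big\}\Big].
\]
\end{definition}

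If $\A_n(\F,\B_n)<a$, then the rate $\B_n+a$ is achievable.

Let $\eps_1,\ldots,\eps_n$ be independent uniform signs. A $\Z$-valued \emph{tree} $\z$ is a sequence of maps $\z_t:\{\pm1\}^{t-1}\to\Z$, and we abbreviate $\z_t(\eps_{1:t-1})$ to $\z_t$. Below, $\x$ is $\X$-valued and $\y,\y'$ are $\Y$-valued. The tree $\y'$ has depth $n+1$, so the $t$th entry of $\y'_{2:n+1}$ may depend on $\eps_t$.

\begin{theorem}[cf.\ {\cite[Lemma 1]{FRS15}}]\label{thm:main}
For every loss $\ell$ and every adaptive rate $\B_n$,
\begin{equation}\label{eq:general}
\A_n(\F,\B_n)\le\sup_{\x,\y,\y'}\E_\eps\sup_{f\in\F}\Big\{2\sum_{t=1}^n\eps_t\,\ell(f(\x_t),\y_t)-\B_n(f;\x_{1:n},\y'_{2:n+1})\Big\}.
\end{equation}
If $\D\subseteq\R$ and each $\ell(\cdot,y)$ is a convex $L$-Lipschitz function on $\R$, then also
\begin{equation}\label{eq:lip}
\A_n(\F,\B_n)\le\sup_{\x,\y'}\E_\eps\sup_{f\in\F}\Big\{2L\sum_{t=1}^n\eps_t\,f(\x_t)-\B_n(f;\x_{1:n},\y'_{2:n+1})\Big\}.
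\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main} and depends on no other result.

Inequality \eqref{eq:general} is that of \cite{FRS15} with the regularity assumptions removed. Its constant $2$ cannot be lowered. Indeed, for $n=1$, $\B_1=0$, $\F=\D=\Y=\{1,\ldots,N\}$ with $N\ge2$, and the zero-one loss, the two sides equal $1-1/N$ and $1$.

Inequality \eqref{eq:lip} is printed in \cite{FRS15} with an unshifted tree $\y_{1:n}$ in place of $\y'_{2:n+1}$. The two forms coincide when the rate does not depend on the outcomes, which covers every use of the inequality there. For other rates the shift is necessary, as the next example shows.

\begin{example}[\textbf{The Unshifted Form Fails}]
Let $n=1$, $\D=\R$, $\Y=\{\pm1\}$ and $\ell(\hat y,y)=|\hat y-y|$. Let $\F$ consist of the constants $\pm1$, and put $\B_1(f;y)=4\cdot\mathbf{1}\{f\ne y\}$. Then $\A_1=\inf_q\max_y\E|\hat y-y|=1$. But if $y$ is fixed before $\eps$, then $\max_f\{2\eps f-\B_1(f;y)\}=2\eps y$, which has mean $0$.
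\end{example}

In \eqref{eq:general} the loss and the rate see different outcome trees, which is wasteful for second-order bounds. The same proof allows any additive part of the rate to see the same tree as the loss.

\begin{proposition}\label{prop:additive}
Let $c:\F\times\X\times\Y\to\R$ be arbitrary. The offset minimax value of the rate $\B_n+\sum_{t=1}^nc(f,x_t,y_t)$ is at most
\[
\sup_{\x,\y,\y'}\E_\eps\sup_{f\in\F}\Big\{\sum_{t=1}^n\Big(2\eps_t\,\ell(f(\x_t),\y_t)-(1-\eps_t)\,c(f,\x_t,\y_t)\Big)-\B_n(f;\x_{1:n},\y'_{2:n+1})\Big\}.
\]
\end{proposition}

\section{Two Probabilistic Tools}

The applications require bounds on expected suprema. Since $u\le e^{\lambda u}/(e\lambda)$ for all $u\in\R$ and $\lambda>0$, any countable family of random variables $X_k$ and any numbers $\lambda_k>0$ satisfy
\begin{equation}\label{eq:maximal}
\E\sup_kX_k\le\sum_k\frac{\E e^{\lambda_kX_k}}{e\lambda_k}.
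\end{equation}

The second tool takes the place of the chaining estimate used for model selection in \cite{FRS15}, and it too is proved by gluing. For $\G\subseteq\R^\Z$, write $\Rad_n(\G)=\sup_\z\E\sup_{g\in\G}\sum_{t=1}^n\eps_tg(\z_t)$ for the sequential Rademacher complexity.

\begin{lemma}\label{lem:tail}
Suppose $\Rad_n(\G)\le r<\infty$ and $g_0\in\G$. For every tree $\z$ and every $\lambda>0$,
\[
\E\exp\Big(\lambda\sup_{g\in\G}\sum_{t=1}^n\eps_t(g-g_0)(\z_t)\Big)\le\exp(\lambda r+6\lambda^2r^2).
\]
\end{lemma}

\section{Achievable Bounds}

We now recover the model selection and PAC-Bayes results of \cite{FRS15}. We do not revisit its covering number bounds, which can be combined with Theorem~\ref{thm:main} as before.

\subsection{Adapting to the Model}

Write $\ell\circ\F$ for the class of functions $(x,y)\mapsto\ell(f(x),y)$ with $f\in\F$.

\begin{corollary}[\textbf{Model Selection}]\label{cor:model}
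Let $\F$ be the union of nonempty classes $\F_1\subseteq\F_2\subseteq\cdots$, and let the numbers $0<r_1\le r_2\le\cdots$ satisfy $r_k\ge\Rad_n(\ell\circ\F_k)$. There is a strategy whose expected regret to each $f\in\F_k$, for all $k$ at once, is at most
\[
13\,r_k\sqrt{\log(ek^2r_k/r_1)}.
\]
In the setting of \eqref{eq:lip}, the same holds if instead $r_k\ge L\,\Rad_n(\F_k)$ for all $k$.
\end{corollary}

Given nested classes $(\F(R))_{R\ge1}$, let $R(f)=\inf\{R:f\in\F(R)\}$ and $\F_k=\F(2^k)$, discarding classes of infinite complexity. For $k=\lfloor\log_2(2R(f))\rfloor$ we have $f\in\F_k\subseteq\F(2R(f))$. For a convex $1$-Lipschitz loss this gives the rate
\[
O\Bigg(\Rad_n(\F(2R(f)))\Bigg(1+\sqrt{\log\frac{\log_2(2R(f))\cdot\Rad_n(\F(2R(f)))}{\Rad_n(\F(1))}}\Bigg)\Bigg).
\]
This is the rate of \cite[Corollary 8]{FRS15} without the factor $\log^{3/2}n$ and without the covering number constant $\Gamma$. For a nonconvex loss our bound is in terms of $\ell\circ\F$. Passing from there to $\F$ requires a contraction inequality (see \cite{RST15}), which we do not reprove.

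\subsection{Adapting to Both Data and Model}

Consider countably many experts with a prior $\pi$. An outcome $y$ assigns a loss $y[i]\in[0,1]$ to each expert $i$. Decisions and comparators are distributions $f$ over the experts, and $\ell(f,y)=\E_{i\sim f}\,y[i]$.

\begin{corollary}[\textbf{Online PAC-Bayes}]\label{cor:pac}
With $C=\KL(f\,|\,\pi)+\log n$ and $V=\sum_{t=1}^n\E_{i\sim f}\,y_t[i]^2$, the rate
\[
6\sqrt{CV}+16\,C+8
\]
is achievable.
\end{corollary}

This implies the rate $\sqrt{50\,CV}+50\,C+10$ of \cite[Example 4.5]{FRS15}, for which a separate symmetrization argument was needed.

\section{The Underlying Relaxation}

The potential in the proof of Theorem~\ref{thm:main} is an admissible relaxation in the sense of \cite{RSS12,FRS15}, and it comes with an explicit strategy. Suppose, for illustration, that the rate depends only on $f$ and that all suprema are attained. In round $t$ the learner finds trees $\x,\y$ that maximize the expectation of
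\[
\max_{f\in\F}\Big\{2\sum_{s>t}\eps_s\,\ell(f(\x_s),\y_s)-\sum_{s<t}\ell(f(x_s),y_s)-\B_n(f)\Big\}.
\]
It then draws the signs and predicts with the maximizing $f$. Thus Follow the Perturbed Leader, with a perturbation that depends on the history, attains \eqref{eq:general} for every loss. We make no claim of computational efficiency, since the trees may be hard to find.

\appendix

\section{Achievability of Adaptive Rates}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We start with \eqref{eq:general}.

\medskip\noindent\textbf{The potential.}
A \emph{playout} $\sigma$ after round $t$ consists of trees $\x,\y,\y'$ for the remaining rounds, driven by the signs $\eps_{t+1:n}$, together with a hypothesis $f_\sigma=f_\sigma(\eps_{t+1:n})\in\F$ at each leaf. Given a history $h_t=(x_{1:t},y_{1:t})$, its \emph{score} is
\begin{equation}\label{eq:score}
\begin{aligned}
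S(h_t,\sigma)=\E_\eps\Big[\,&2\sum_{s>t}\eps_s\,\ell(f_\sigma(\x_s),\y_s)-\sum_{s\le t}\ell(f_\sigma(x_s),y_s)\\
&-\B_n\big(f_\sigma;(x_{1:t},\x_{t+1:n}),(y_{1:t},\y'_{t+2:n+1})\big)\Big].
\end{aligned}
\end{equation}
Let $\Rel(h_t)=\sup_\sigma S(h_t,\sigma)$. The finitely many leaves can be labelled separately, so $\Rel(h_0)$ is the right side of \eqref{eq:general}. We may assume that it is finite. A playout after round $n$ is a single hypothesis, so $-\Rel(h_n)$ is the infimum over $f$ in Definition~\ref{def:value}.

\medskip\noindent\textbf{Gluing.}
Fix $h_{t-1}$ with $\Rel(h_{t-1})<\infty$, and fix $x_t$. A \emph{branch} is a pair $b=(y',\sigma)$ of an outcome and a playout after round $t$. Define
\[
P_b=f_\sigma(x_t),\qquad W(b)=S\big((h_{t-1},x_t,y'),\sigma\big)+\E\,\ell(P_b,y').
\]
Thus $P_b$ is a random prediction taking finitely many values, and $W(b)$ is the score with the loss of round $t$ left out.

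Given branches $a,b$ and any $y\in\Y$, form a playout after round $t-1$ as follows. Put $(\x_t,\y_t)=(x_t,y)$ at the root. If $\eps_t=+1$, take $\y'_{t+1}$ and the rest of the playout from $a$; if $\eps_t=-1$, take them from $b$. Conditionally on $\eps_t$, the score of this playout is $W(a)+2\E\,\ell(P_a,y)$ or $W(b)-2\E\,\ell(P_b,y)$, respectively. Averaging,
\begin{equation}\label{eq:glue}
\E\,\ell(P_a,y)-\E\,\ell(P_b,y)+\frac{W(a)+W(b)}{2}\le\Rel(h_{t-1}).
\end{equation}

\medskip\noindent\textbf{The strategy.}
Taking $a=b$ in \eqref{eq:glue} shows that $W$ is bounded above. Fix $\delta>0$. The learner chooses a branch $a$ with $W(a)\ge\sup W-2\delta$ and predicts $\hat y_t=P_a$. This requires no knowledge of $y_t$.

For any outcome $y_t$ and any playout $\sigma$ after round $t$, the branch $b=(y_t,\sigma)$ satisfies $W(b)\le\frac12(W(a)+W(b))+\delta$. So \eqref{eq:glue}, with $y=y_t$, gives
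\begin{equation}\label{eq:step}
\E\,\ell(\hat y_t,y_t)+S(h_t,\sigma)
=\E\,\ell(\hat y_t,y_t)-\E\,\ell(P_b,y_t)+W(b)
\le\Rel(h_{t-1})+\delta.
\end{equation}
Taking the supremum over $\sigma$ yields $\E\,\ell(\hat y_t,y_t)+\Rel(h_t)\le\Rel(h_{t-1})+\delta$. In particular $\Rel(h_t)$ is finite, so the construction continues. Summing over $t$, on every sequence we have
\[
\sum_{t=1}^n\E\,\ell(\hat y_t,y_t)+\Rel(h_n)\le\Rel(h_0)+n\delta.
\]
The law of $\hat y_t$ depends only on $h_{t-1}$ and $x_t$. Using it as $q_t$ in Definition~\ref{def:value} gives $\A_n\le\Rel(h_0)+n\delta$, and \eqref{eq:general} follows as $\delta\to0$.

\medskip\noindent\textbf{Convex Lipschitz losses.}
Replace $\ell(f_\sigma(\x_s),\y_s)$ by $Lf_\sigma(\x_s)$ in the first sum of \eqref{eq:score}, so that $\Rel(h_0)$ is the right side of \eqref{eq:lip}. Gluing $a$ and $b$ in both orders now gives
\[
L\,|\E P_a-\E P_b|+\frac{W(a)+W(b)}{2}\le\Rel(h_{t-1}).
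\]
Choose $a$ as before and predict $\hat y_t=\E P_a$.\footnote{This is a legal prediction when $\D$ is an interval. Otherwise, first replace $\ell(\cdot,y)$ by its chord across each bounded gap of the closure of $\D$. The new loss agrees with $\ell$ on $\D$. It is the supremum of $\ell(\cdot,y)$ and the chord lines, so it is convex and $L$-Lipschitz. Its value at a point of a gap is the expected loss of unbiased rounding to the two endpoints. Finally, moving from the closure to nearby points of $\D$ costs at most $\delta$ per round, uniformly in $y$.}
By Jensen's inequality and the Lipschitz property,
\[
\ell(\hat y_t,y_t)-\E\,\ell(P_b,y_t)\le\ell(\E P_a,y_t)-\ell(\E P_b,y_t)\le L\,|\E P_a-\E P_b|.
\]
Hence \eqref{eq:step} holds again, and \eqref{eq:lip} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:additive}}]
Inside the expectation in \eqref{eq:score}, subtract
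\[
\sum_{s>t}(1-\eps_s)\,c(f_\sigma,\x_s,\y_s)+\sum_{s\le t}c(f_\sigma,x_s,y_s).
\]
Then $\Rel(h_0)$ is the claimed bound, and $-\Rel(h_n)$ is the infimum in Definition~\ref{def:value} for the new rate. Let $W$ leave out both the loss and the charge $c$ of round $t$. For $b=(y',\sigma)$, the left side of \eqref{eq:glue} gains the term $-\E\,c(f_\sigma,x_t,y)$. The middle expression in \eqref{eq:step} gains the same term with $y=y_t$. So \eqref{eq:step} still holds, and the proof concludes as before.
\end{proof}

\section{Probabilistic Tools and Achievable Bounds}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tail}}]
Translating $\G$ does not change $\Rad_n(\G)$, so assume $g_0=0$. Let $m=\sup_{g,z}|g(z)|$ and $T=\sum_t\eps_t$. Since $\E T^2=n$ and $\E T^4\le3n^2$, H\"older's inequality gives $\E|T|\ge\sqrt{n/3}$. The subclass $\{0,g\}$ on the constant tree $z$ shows that $r\ge\frac12|g(z)|\,\E|T|$. Hence $nm^2\le12r^2$.

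Define
\[
U_t=\sup_\w\E_{\eps_{t+1:n}}\sup_{g\in\G}\Big\{\sum_{s\le t}\eps_sg(\z_s)+\sum_{s>t}\eps_sg(\w_s)\Big\},
\]
where $\w$ ranges over trees for the remaining rounds. Then $U_0\le r$, and $U_n$ is the supremum in the lemma. Given $\eps_{1:t-1}$, the two possible values of $U_t$ differ by at most $2m$. Their average is at most $U_{t-1}$, because any two trees can be glued under the root $\z_t$. Therefore
\[
\E\big[e^{\lambda U_t}\mid\eps_{1:t-1}\big]\le e^{\lambda U_{t-1}}\cosh(\lambda m)\le e^{\lambda U_{t-1}+\lambda^2m^2/2}.
\]
Iterating gives $\E e^{\lambda U_n}\le e^{\lambda r+n\lambda^2m^2/2}\le e^{\lambda r+6\lambda^2r^2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:model}}]
Let $\theta_k=\sqrt{\log(ek^2r_k/r_1)}\ge1$ and $\B_n(f)=\inf\{2r_k(1+5\theta_k):f\in\F_k\}$. Fix $f_0\in\F_1$ and trees $\x,\y$, and put
\[
X_k=\sup_{f\in\F_k}\sum_{t=1}^n\eps_t\big(\ell(f(\x_t),\y_t)-\ell(f_0(\x_t),\y_t)\big)-r_k(1+5\theta_k).
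\]
The terms involving $f_0$ have mean zero, so the expectation in \eqref{eq:general} equals $2\,\E\sup_kX_k$. For $\lambda_k=\theta_k/(2r_k)$, Lemma~\ref{lem:tail} gives $\E e^{\lambda_kX_k}\le e^{3\theta_k^2/2-5\theta_k^2/2}=r_1/(ek^2r_k)$. By Theorem~\ref{thm:main} and \eqref{eq:maximal},
\[
\A_n(\F,\B_n)\le\frac{4r_1}{e^2}\sum_{k\ge1}\frac1{k^2}<r_1.
\]
So $\B_n+r_1$ is achievable, and it is at most $13r_k\theta_k$ on $\F_k$. In the convex Lipschitz case, use \eqref{eq:lip} and the functions $Lf$ in place of $\ell\circ f$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:pac}}]
Let $\Lambda=\{2^{-j}/8:j=0,\ldots,\lfloor\log_2n\rfloor\}$. Take as comparators the pairs $(f,\lambda)$ with $\KL(f\,|\,\pi)<\infty$ and $\lambda\in\Lambda$, where $(f,\lambda)$ predicts $f$. Apply Proposition~\ref{prop:additive} with $\B_n=C/\lambda$ and $c=4\lambda\,\E_{i\sim f}\,y[i]^2$.

Fix the trees and $\lambda$, and let $X_\lambda$ be the supremum over $f$ of the expression in braces in that proposition. Put
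\[
z_{t,i}=2\lambda\y_t[i]\in[0,\tfrac14],\qquad M_i=\sum_{t=1}^n\big(\eps_tz_{t,i}-(1-\eps_t)z_{t,i}^2\big).
\]
By Jensen's inequality,
\[
\lambda X_\lambda=\sup_f\big\{\E_{i\sim f}M_i-\KL(f\,|\,\pi)\big\}-\log n\le\log\E_{i\sim\pi}e^{M_i}-\log n.
\]
For $z\in[0,\frac14]$, the bound $e^{-w}\le1-w+w^2/2$ at $w=z+2z^2\le\frac32z$ gives
\[
e^z+e^{-z-2z^2}\le\big(1+z+\tfrac34z^2\big)+\big(1-z-\tfrac78z^2\big)\le2.
\]
Conditioning on one sign at a time, we get $\E_\eps e^{M_i}\le1$, and hence $\E e^{\lambda X_\lambda}\le1/n$. By \eqref{eq:maximal}, the offset minimax value is at most $\sum_{\lambda\in\Lambda}1/(e\lambda n)\le16/e<6$.

Thus $6+\min_{\lambda\in\Lambda}\phi(\lambda)$ is achievable, where $\phi(\lambda)=4\lambda V+C/\lambda$. Let $\lambda^\star=\sqrt{C/(4V)}$, read as $\infty$ if $V=0$. If $\lambda^\star\ge\frac18$, then $\phi(\frac18)\le16C$. If $\lambda^\star<\min\Lambda$, then $\phi(\min\Lambda)\le8V\min\Lambda\le2$, because $V\le n$ and $\min\Lambda\le1/(4n)$. Otherwise some $\lambda\in\Lambda$ lies in $[\lambda^\star/2,\lambda^\star]$, and for it $\phi(\lambda)\le6\sqrt{CV}$. In each case the achievable rate is at most $6\sqrt{CV}+16C+8$.
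\end{proof}

\end{document}
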